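\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\bo}{\boldsymbol{o}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\indicator}{\mathbf{1}}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Wealth}{Wealth}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nxt}{next}

\title{A Note on How to Remove the $\ln\ln h$ Term from Online Auctions\\ and the $\ln h$ Term from Online Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BubeckDHN17} showed that a seller facing arbitrary values in $[1,h]$ can earn a $1-\eps$ fraction of the revenue of the best fixed price $p$, minus $Ap$. Their $A$ grows as $\ln\ln h$ in auctions and roughly as $\ln h$ with posted prices.
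This note finds the right dependence on $h$, by using the horizon-dependent prior of \citet{Orabona26} with the revenue in the role of the horizon.
In auctions, the optimal $A$ is $\Theta(1/\eps)$ against the best price and $\Theta(1/\eps+\log^* h)$ against all prices at once. With posted prices, it is of order $\eps^{-2}+\eps^{-1}\ln\ln h$, up to powers of $\ln\ln\ln h$ in the second term.
\end{abstract}

\section{Background}
An online seller offers one copy of a good to each buyer in a sequence. The values $v_1,v_2,\dots\in[1,h]$ of the buyers are arbitrary and fixed in advance. In round $t$, she draws a price $P_t$ and earns $g_t(P_t)$, where $g_t(p)=p\indicator_{\{v_t\geq p\}}$. In an \emph{auction} she then observes $v_t$, while with \emph{posted prices} she only observes whether she sold. Write $\Rev_T=\sum_{t=1}^T g_t(P_t)$ and $G_T(p)=\sum_{t=1}^T g_t(p)$.

For fixed $\eps$, the sellers of \citet{BlumH05} earn $(1-\eps)\max_p G_T(p)$ minus $\cO(h)$ in auctions, and minus $\cO(h\ln\ln h)$ with posted prices. One very rich buyer is enough to make these bounds vacuous. For this reason, \citet{BubeckDHN17} asked for a loss proportional to the price we compete with:
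\begin{equation}
\label{eq:goal}
\E[\Rev_T]\geq(1-\eps)\,G_T(p)-A\,p, \quad \text{for all $T$ and all sequences of values.}
\end{equation}
One can require \eqref{eq:goal} for the \emph{best price} in hindsight, or for \emph{all prices} $p\in[1,h]$. The second form also gives a $1-2\eps$ fraction of the revenue of any price with market share $\delta$, as soon as $T\geq A/(\eps\delta)$. Their multi-scale algorithms, run on a geometric grid of prices, achieve
\[
A=\cO\left(\frac{1}{\eps}\ln\frac{\ln h}{\eps}\right) \text{ in auctions}
\qquad\text{and}\qquad
A=\widetilde{\cO}\left(\frac{\ln h}{\eps^2}\right) \text{ with posted prices,}
\]
where the latter is for the best price. To my knowledge these are the best known bounds, and no known lower bound on $A$ grows with $h$. So, how much does the range of the values really cost?

We will see that, for $\eps$ below an absolute constant, $h\geq16$, and $\lambda=\ln\ln h$, the smallest possible $A$ is
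\begin{align}
&\text{auctions, best price:} && A=\Theta(1/\eps), \label{eq:res1}\\
&\text{auctions, all prices:} && A=\Theta(1/\eps+\log^* h), \label{eq:res2}\\
&\text{posted prices, both forms:} && \Omega\left(\frac{1}{\eps^2}+\frac{\lambda}{\eps\ln\lambda}\right)\leq A\leq\cO\left(\frac{1}{\eps^2}+\frac{\lambda\ln^4\lambda}{\eps}\right). \label{eq:res3}
\end{align}
Here, $\log^*$ is the iterated logarithm and all hidden constants are absolute. The two auctions do not need to know $h$. The only gap left is the factor $\ln^5\lambda$ in \eqref{eq:res3}.

\section{Main Results}
The $\ln\ln T$ in the bound of Squint~\citep{KoolenVE15} pays for a prior spread over $\ln T$ scales. \citet{Orabona26} removes it from the data-independent bound with a Gaussian prior whose width is set by the horizon, followed by a doubling trick. The terms in $h$ above have the same origin, because the prior or the exploration is spread over $\ln h$ scales of prices. We will apply the same remedy, taking as horizon the revenue collected so far. This leaves one new question: how quickly can the revenue reach the scale of a price that is far above it? All the dependence on $h$ will come from there.

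Call $[2^k,2^{k+1})$ the \emph{octave} $k$, for $k\geq0$. Prices above $h$ are allowed and never sell. In the upper bounds, $\eps$ is a sufficiently small power of two and we prove \eqref{eq:goal} with $1-\cO(\eps)$ in place of $1-\eps$. Rescaling $\eps$ then only changes the constants.

\subsection{A Conservative Bettor}
In an auction, a \emph{strategy} $\bx$ maps the past values to a distribution over prices. Denote by $r_t(\bx)$ its expected revenue in round $t$, which the seller can compute, and by $R(\bx)$ the sum of $r_t(\bx)$ over the rounds under consideration.

Take two strategies $\bx$ and $\by$ that use prices at most $s$. We want a mixture $\bx\oplus\by=(1-\theta_t)\bx+\theta_t\by$ that competes with $\by$ while risking very little with respect to $\bx$. Fix a horizon $n\geq1$ and a capital $b>0$, and consider the prior
\[
F(\beta)\propto\exp(-n\beta^2), \quad \beta\in[0,1/2].
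\]
Its normalizer is at most $1/\sqrt{n}$. We bet on the coins $c_t=(r_t(\by)-r_t(\bx))/s\in[-1,1]$ through
\[
w_t=b\int_0^{1/2}\!\beta\prod_{i<t}(1+\beta\tilde c_i)\,F(\beta)\,\mathrm{d}\beta,
\qquad \theta_t=\min(w_t,1),
\]
where $\tilde c_t=0$ if $w_t>1$ and $c_t>0$, and $\tilde c_t=c_t$ otherwise. In both cases, $c_t(u-\theta_t)\leq\tilde c_t(u-w_t)$ for all $u\in[0,1]$. So, with $S=\sum_t\tilde c_t$,
\begin{equation}
\label{eq:duality}
\sum_t c_t(u-\theta_t)\leq uS+b-\Wealth,
\qquad \Wealth=b\int_0^{1/2}\!\prod_t(1+\beta\tilde c_t)\,F(\beta)\,\mathrm{d}\beta\geq0.
\end{equation}

Let $N=\sum_t\max(-c_t,0)$ and suppose that $S\geq0$. We have $\sum_t\tilde c_t^2\leq\sum_t|\tilde c_t|\leq S+2N$. From $\ln(1+y)\geq y-y^2$ for $|y|\leq1/2$, the product in \eqref{eq:duality} is then at least $\exp(\beta S/2-2\beta^2N)$. Set
\[
\Lambda=\ln\left(3+\frac{\sqrt n}{b}\right), \qquad \beta_0=\frac14\min\left(1,\sqrt{\frac{\Lambda}{n}}\right)\geq\frac{1}{4\sqrt n},
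\]
and note that $\ln\frac{8}{b\beta_0}\leq4.5\Lambda$. Integrating only over $[\beta_0,2\beta_0]$ and using $\exp(y)\geq y$, we get
\begin{align*}
\Wealth
&\geq\frac b4\exp\left(\frac{\beta_0S}{2}-8\beta_0^2N-\frac\Lambda4\right)
\geq\frac{2}{\beta_0}\exp\left(\frac{\beta_0S}{2}-8\beta_0^2N-5\Lambda\right)
\geq S-16\beta_0N-\frac{10\Lambda}{\beta_0}.
\end{align*}
The resulting bound is trivially true for $S<0$ as well. Hence, \eqref{eq:duality} with $u=0$ and $u=1$ gives, after any number of rounds,
\begin{align}
R(\bx)&\leq R(\bx\oplus\by)+sb, \label{eq:safe}\\
R(\by)&\leq R(\bx\oplus\by)+sb+40s\left(\Lambda+\sqrt{n\Lambda}\right)+4sN\sqrt{\Lambda/n}. \label{eq:compete}
\end{align}
Thanks to the prior, $\Lambda$ contains no $\ln\ln n$ term: it is a constant when $b=\sqrt n$.

\subsection{Auctions}
\paragraph{One octave.}
Put the prices $2^{k+i\eps}$, $0\leq i<1/\eps$, in order at the leaves of a complete binary tree. An internal node covers an interval $[q,q2^\delta)$ with $\delta\in\{2\eps,4\eps,\dots,1\}$. It plays $\bx\oplus\by$, where $\bx$ is its upper child and $\by$ its lower child, with $s=2^{k+1}$, $n=\delta/\eps^2$, and $b=\sqrt n$.

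If $r_t(\bx)>0$, then every price of $\by$ sells. Therefore, $r_t(\by)\geq2^{-\delta}r_t(\bx)$ in all rounds, and $sN\leq\delta R(\bx)\leq\delta(R(\bx\oplus\by)+sb)$. Since $\Lambda\leq2$, \eqref{eq:safe} and \eqref{eq:compete} yield
\[
\max(R(\bx),R(\by))\leq(1+6\eps\sqrt\delta)\,R(\bx\oplus\by)+\cO(s\sqrt\delta/\eps).
\]
Along a path from a leaf to the root, $\sum\sqrt\delta\leq4$. Also, rounding a price down to a leaf loses a factor of at most $2^\eps$. So, the strategy $\bo_k$ at the root satisfies
\begin{equation}
\label{eq:octave}
G_T(p)\leq(1+\cO(\eps))\,R(\bo_k)+\cO(p/\eps), \quad \text{for all $p$ in the octave $k$.}
\end{equation}
The strategies $\bo_k$ are fed all the values from the first round on, and are never restarted.

\paragraph{All the octaves.}
The seller will mix a \emph{main} strategy and a \emph{scout}. Let $W_t$ be $1$ plus the total expected revenue of both in the first $t$ rounds. The \emph{epoch} $e$ consists of the rounds $t\leq T$ with $2^e\leq W_{t-1}<2^{e+1}$. In this epoch, the scout posts $2^{e+r}$ with probability $\frac{1}{r(r+1)}$, for $r\geq1$. The main strategy is $\by_e$, where $\by_0=\bo_0$ and $\by_k=\by_{k-1}\oplus\bo_k$. The bettor in $\by_k$ is started afresh in each epoch, with
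\[
s_k=2^{k+1},\qquad n_k=2^{e-k},\qquad z_k=\eps^2n_k,\qquad b_k=\min(z_k^2,\sqrt{z_k})/\eps.
\]
This concentrates the capital on prices of order $\eps^22^e$, and its total does not depend on the number of octaves:
\[
\sum_{k=1}^e s_kb_k=\eps2^{e+1}\sum_{k=1}^e\min(z_k,z_k^{-1/2})\leq11\eps2^e.
\]

Consider the epoch without its last round, so that $R(\by_e)\leq2^e$. By \eqref{eq:safe}, every $R(\by_k)$ is at most $R(\by_e)+11\eps2^e\leq2^{e+1}$. The bettor $k$ then has $N\leq R(\by_{k-1})/s_k\leq n_k$, that is, its horizon was chosen correctly. Use \eqref{eq:compete} at $k$ (if $k\geq1$) and \eqref{eq:safe} above $k$, and charge $s_k$ for the last round. Over the entire epoch, for any $k\leq e$, we obtain
\[
R(\bo_k)-R(\by_e)\leq11\eps2^e+45s_k\left(\Lambda_k+\frac{\sqrt{z_k\Lambda_k}}{\eps}\right),
\qquad \Lambda_k=\ln\left(3+\max(1,z_k^{-3/2})\right).
\]

Now fix $k$ and sum over the nonempty epochs $e\geq k$. The number $z_k$ starts at $\eps^2$ and doubles with $e$. When $z_k\geq1$, the right-hand side is $\cO(\eps2^e)$, because $s_kz_k/\eps=2\eps2^e$. Over the epochs with $z_k<1$, we have $\sum\Lambda_k=\cO(\ln^2(1/\eps))$ and $\sum\sqrt{z_k\Lambda_k}=\cO(1)$. Since $\sum2^e\leq2W_T$, the total is $\cO(\eps W_T+2^k/\eps)$.

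\paragraph{Reaching the scale.}
In the epochs $e<k$, the strategy $\bo_k$ earns at most $2^{k+1}$ from each buyer with $v_t\geq2^k$, and nothing from the others. If the gap is $r=k-e$, such a buyer adds at least $\frac{2^k}{r(r+1)}$ to $W_t$ through the scout. So, the next gap is at most $\lceil\log_2(r(r+1))\rceil$. For $r$ above a constant, two such buyers bring the gap below $\log_2r$. For any $r$, two of them decrease it, because $\frac{2^r}{r(r+1)}\geq\frac23$. Hence, there are $\cO(1+\log^*k)$ such buyers.

Together with \eqref{eq:octave}, this shows that, for an absolute constant $C$ and all $p\geq1$,
\[
G_T(p)\leq(1+C\eps)\,R(\text{main})+C\eps\,R(\text{scout})+Cp\,(1/\eps+\log^*p).
\]
It remains to follow the scout with probability $C\eps$, and the main strategy otherwise, to have
\[
\E[\Rev_T]\geq(1-\cO(\eps))\,G_T(p)-\cO\big(p\,(1/\eps+\log^*p)\big), \quad \forall p\geq1.
\]
This is the upper bound in \eqref{eq:res2}.

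Against the best price $p^\star$ we can drop the scout. Set $W_0=1$, and let $W_t$ be the expected revenue of the main strategy plus $\max_{i\leq t}v_i$. The analysis of an epoch is unchanged, and now a single buyer with $v_t\geq2^k$ brings us to $e\geq k$. Moreover, $\max_{t\leq T}v_t\leq G_T(p^\star)$, so the term $\cO(\eps W_T)$ is absorbed and we get the upper bound in \eqref{eq:res1}:
\[
\E[\Rev_T]\geq(1-\cO(\eps))\,G_T(p^\star)-\cO(p^\star/\eps).
\]

\subsection{Finding the Scale with Posted Prices}
\label{sec:search}
With posted prices, the seller cannot compute the expected revenue of the scout. She has to actually sell at a high price, even if the buyers who accept it are arbitrarily rare. We solve this problem first, with a procedure that we call the \emph{searcher}.

The \emph{level} of a buyer is $\lfloor\log_2v_t\rfloor\in\{0,\dots,2^m-1\}$, where $m=\lceil\log_2(1+\log_2h)\rceil=\cO(\lambda)$. For nonnegative integers $a$ and $j$, write $j_i=2^i\lfloor j/2^i\rfloor$ and define
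\[
\nxt_i(a)=\text{the smallest multiple of $2^{i-1}$ larger than $a$},
\qquad \dist(a,j)=\min\{i\geq0: j_i\leq a\}.
\]
Note that $\nxt_i(a)$ is nondecreasing in $i$, that $\dist(a,j)\leq m$ for $j<2^m$, and that $\dist(a,j)=0$ exactly when $a\geq j$. If $\dist(a,j)=i\geq1$, then $j_i\leq a<j_{i-1}=j_i+2^{i-1}$, and so
\begin{equation}
\label{eq:next}
\nxt_i(a)=j_{i-1}\leq j, \qquad\text{and}\qquad \dist(a',j)<i \text{ for all } a'\geq\nxt_i(a).
\end{equation}

The searcher keeps the highest level $a$ at which it has sold, initially $0$, and the number $\sigma$ of its sales. In each round it picks an \emph{index} $i$ and posts $2^{\nxt_i(a)}$. A fair coin decides between two ways to pick the index.
\begin{itemize}
\item \emph{Blind step:} $i$ is uniform in $\{1,\dots,m\}$.
\item \emph{Guided step:} Let $\bar r=\lceil5\log_2m\rceil$ and $m'=\lceil\log_2(m+1)\rceil$. Draw $(r,i')$ uniformly in $\{0,\dots,\bar r\}\times\{1,\dots,m'\}$. Let $b_r$ be the largest index of the last $(\sigma\bmod2^r)$ sales, or $0$ if there are none. Take $i=\nxt_{i'}(b_r)$.
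\end{itemize}
Let $H=(\bar r+1)m'=\cO(\ln^2m)$. Fix a target level $j$, and call \emph{rich} the buyers of level at least $j$. We want to count the rich buyers who arrive while $a<j$.

\paragraph{A first bound.}
By \eqref{eq:next}, each of these buyers decreases $\dist(a,j)$ with probability at least $\frac1{2m}$, through a blind step. So, for any target and from any state, the expected count is at most $2m^2$. By Markov's inequality, we still have $a<j$ after $m^3$ rich buyers with probability at most $2/m$. The later rich buyers then contribute at most $4m$, and from now on we only consider the first $m^3$.

To do better, let $\kappa_t=\dist(a,j)$ at the start of round $t$. Let $f_t$ be the smallest $i$ such that at least $m^5$ buyers before round $t$ have level at least $j_i$, or $m$ if there is no such $i$. Both sequences are nonincreasing, and $f_t$ is deterministic. In a round with $\kappa_t>0$, we say that the searcher is \emph{behind}, \emph{tied}, or \emph{ahead} if $\kappa_t>f_t$, $\kappa_t=f_t$, or $\kappa_t<f_t$, respectively.

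\paragraph{Behind.}
Apply the first bound to the target $j_{f_t}$. By Markov's inequality, the searcher is behind in round $t$ with probability at most $2m^2/m^5$. So, in expectation at most $2$ rich buyers find it behind.

\paragraph{Ahead.}
A \emph{phase} is a maximal interval of rounds in which $\kappa_t$ has the same value $\kappa\geq1$. By \eqref{eq:next}, a sale of index at least $\kappa$ ends the phase. Let $\sigma_0$ be the value of $\sigma$ at its start, and take a round of the phase in which the searcher is ahead. All the earlier sales of the phase went to buyers of level at least $j_\kappa$, so $\sigma-\sigma_0<m^5\leq2^{\bar r}$.

Let $r\leq\bar r$ be the largest integer with $\sigma-(\sigma\bmod2^r)\geq\sigma_0$. By the maximality of $r$, or by $\sigma-\sigma_0<2^{\bar r}$ when $r=\bar r$, we have
\[
\sigma-(\sigma\bmod2^r)=2^r\lceil\sigma_0/2^r\rceil.
\]
Thus, $b_r$ is a maximum over sales of the current phase, starting from a point that depends only on $r$ and $\sigma_0$. In particular, $b_r<\kappa$.

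Call the round a \emph{hit} if the buyer is rich and a guided step draws this $r$ and $i'=\dist(b_r,\kappa)$. For a rich buyer, this has conditional probability $\frac{1}{2H}$. By \eqref{eq:next}, used first on the indices and then on the levels, a hit has index at most $\kappa$ and results in a sale. It also makes $\dist(b_r,\kappa)$ strictly smaller at any later hit of the phase with the same $r$. So, a phase has at most $H$ hits.

It follows that, in expectation, at most $2H^2$ rich buyers find the searcher ahead in one phase, and at most $2mH^2$ in all of them. Also, let $M=16H^2$ and call a phase \emph{slow} if more than $M$ rich buyers find the searcher ahead in it. By the Chernoff bound, given the history at its start, a phase is slow with probability at most
\begin{equation}
\label{eq:slow}
\Pr\left\{\mathrm{Binomial}\left(M,\tfrac1{2H}\right)\leq H\right\}\leq\exp(-H)\leq\tfrac{1}{2m}.
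\end{equation}

\paragraph{Tied.}
Number the rich buyers in order of arrival, and write $f_{(u)}$ and $\kappa_{(u)}$ for the values met by the $u$-th one. Call $u$ \emph{safe} if
\[
u'-u>(M+1)(f_{(u)}-f_{(u')}) \quad \text{for all } u'>u.
\]
This is a deterministic property. At most $(M+1)m$ buyers are unsafe. Indeed, take the first unsafe $u$ and a $u'$ that violates the inequality, charge $u,\dots,u'-1$ to the decrease $f_{(u)}-f_{(u')}$, and continue from $u'$.

An \emph{escape} is a round in which a safe buyer $u$ finds the searcher tied and $\kappa_t$ decreases. Suppose that no phase after the escape is slow. We claim that there is no further escape. Otherwise, let $u'>u$ be the first rich buyer who finds the searcher tied or behind. The rich buyers between $u$ and $u'$ find it ahead, and they belong to at most $x=f_{(u)}-\kappa_{(u')}\geq1$ phases. Then
\[
u'-u\leq1+Mx\leq(M+1)(f_{(u)}-f_{(u')}),
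\]
which is impossible for a safe $u$. By \eqref{eq:slow} and a union bound, each escape is therefore the last one with conditional probability at least $1/2$, and the expected number of escapes is at most $2$. A safe buyer who finds the searcher tied causes an escape with probability at least $\frac1{2m}$. So, in expectation there are at most $4m$ such buyers.

Adding all the cases, for every fixed sequence and every level $j$ we have
\begin{equation}
\label{eq:search}
\E[\text{number of rich buyers who arrive while } a<j]=\cO(mH^2)=\cO(m\ln^4m).
\end{equation}

\subsection{Posted Prices}
Each round is given independently to the searcher with probability $\gamma$, to a scout with probability $\gamma$, and to a main algorithm otherwise. We will choose $\gamma\geq\eps$ at the end. Let $Q_t$ be the realized revenue in the main rounds and $U_t$ the one in the other rounds, and define the epochs as before from
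\[
W_t=2/\eps^2+Q_t+U_t/\gamma.
\]
In the epoch $e$, write $W=2^e$ and define $k_e\geq0$ by $2^{k_e+1}=\eps^2W$. The scout posts $2^{k_e+r}$ with probability $\frac{1}{r(r+1)}$. The main algorithm is restarted in each epoch, on the octaves $0,\dots,k_e$. The searcher sees only its own rounds and is never restarted.

\paragraph{The prior.}
For an octave $k\leq k_e$, set
\[
s=2^{k+1},\qquad n=W/s\geq\eps^{-2},\qquad z=\eps^3n,\qquad d=\eps^{-2}\max(z^{1/9},z),\qquad \omega=\min(z^{1/3},1/z).
\]
Then $d\leq n$ and $n/d^3=\eps^3\omega^2$, and the numbers $\omega$ sum to at most $7$ over the octaves. The octave contributes the $K=\lceil n/d\rceil\leq2n/d$ prices $2^k(1+l/K)$, $0\leq l<K$. Each such price $p_i$ gets a weight $\pi_i=\eps\omega$, a scale $D_i=sd\leq W$, and an exploration probability $\gamma_i=2/(\pi_id^2)$. Once again, the totals do not depend on the number of octaves:
\begin{equation}
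\label{eq:totals}
\sum_i\pi_iD_i\leq14\eps W, \qquad \Gamma:=\sum_i\gamma_i\leq28\eps^2.
\end{equation}

\paragraph{One epoch.}
Let $\psi(y)=1/(1-y)$. For a vector $\hat G$ of estimated revenues, initially zero, consider the potential
\[
\Phi(\hat G)=\min_{\mu>\max_i(\hat G_i-D_i)}\ \mu+\sum_i\pi_iD_i\,\psi\left(\frac{\hat G_i-\mu}{D_i}\right).
\]
Clearly, $\Phi(\hat G)\geq\hat G_i-D_i$, and the choice $\mu=0$ gives $\Phi(0)\leq14\eps W$. Let $\psi_i$ be the value of $\psi$ in the $i$-th term at the minimizer. Since $\psi'=\psi^2$, the numbers $x_i=\pi_i\psi_i^2$ sum to one. The main algorithm posts $p_i$ with probability $q_i=(1-\Gamma)x_i+\gamma_i$, and adds $\hat g_i=g_t(p_i)\indicator_{\{P_t=p_i\}}/q_i$ to $\hat G_i$.

From $q_i\geq x_i/2+\gamma_i\geq\sqrt{2x_i\gamma_i}$, we get $\psi_i\hat g_i/D_i\leq1/2$. Also, $\psi(y+u)-\psi(y)\leq u\psi(y)^2(1+2u\psi(y))$ when $0\leq u\psi(y)\leq1/2$. Keeping the same $\mu$, the potential then increases by at most $\sum_ix_i(\hat g_i+2\psi_i\hat g_i^2/D_i)$. The conditional expectation of this sum is at most
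\[
\sum_ig_t(p_i)\left(x_i+2\sqrt{2x_i\gamma_i}\right)\leq\sum_ig_t(p_i)\left((1+\sqrt2\eps)x_i+\sqrt2\gamma_i/\eps\right).
\]

Condition on the history at the start of the epoch. Let $\bar G(p)$ and $\bar Q$ be the expected revenues of the price $p$ and of the seller over the main rounds of the epoch. We have $\bar Q\leq2W$, because the main prices are below $W$. Whether a round is a main round of the epoch is decided before its price is drawn, so the estimates are unbiased. Summing over the rounds, and using $x_i\leq q_i/(1-\Gamma)$ and \eqref{eq:totals}, we obtain
\[
\bar G(p_i)\leq\bar Q+D_i+\cO(\eps W)+40\eps\max_l\bar G(p_l).
\]
Maximizing over $i$ shows that $\max_l\bar G(p_l)=\cO(W)$, so the last term is $\cO(\eps W)$ too. If $p$ is in the octave $k\leq k_e$ and is rounded down to $p_i$, then $\bar G(p)\leq(1+1/K)\bar G(p_i)$, and $W/K\leq sd$. Hence,
\begin{equation}
\label{eq:epoch}
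\bar G(p)\leq\bar Q+\cO(sd+\eps W).
\end{equation}
For $z\geq1$ we have $sd=\eps W$. Over the epochs with $z<1$, the terms $sd$ form a geometric series with sum $\cO(p/\eps^2)$. So, the errors in \eqref{eq:epoch} add up to $\cO(p/\eps^2+\eps\,\E[W_T])$ in expectation.

\paragraph{Reaching the scale.}
It remains to count the buyers with $v_t\geq2^k$ who arrive while $k_e<k$. Given the assignment of the rounds, the searcher faces a fixed sequence, so \eqref{eq:search} applies. Each round goes to the searcher with probability $\gamma$ independently of the past. Thus, in expectation $\cO(m\ln^4m/\gamma)$ such buyers arrive until it sells at a level at least $k$.

From then on $W_t\geq2^k$, so the gap $r=k-k_e$ is at most $1+2\log_2(1/\eps)$. With gap $r\geq1$, each such buyer pays $2^k$ to the scout with probability $\frac{\gamma}{r(r+1)}$, and $\lceil\gamma2^{1-r}/\eps^2\rceil$ of these payments end the epoch. The expected number of further buyers is then at most
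\[
\sum_{r=1}^{1+2\log_2(1/\eps)}r(r+1)\left(\frac{2^{1-r}}{\eps^2}+\frac1\gamma\right)=\cO\left(\frac{1}{\eps^2}\right).
\]

The price $p$ earns $(1-2\gamma)G_T(p)$ in expectation in the main rounds. So, for a constant $C\geq1$ that does not depend on $\gamma$,
\[
(1-2\gamma)\,G_T(p)\leq(1+C\eps)\,\E[Q_T]+\frac{C\eps}{\gamma}\,\E[U_T]+Cp\left(\frac1{\eps^2}+\frac{m\ln^4m}{\gamma}\right).
\]
The choice $\gamma=C\eps$ gives the upper bound in \eqref{eq:res3}:
\[
\E[\Rev_T]\geq(1-\cO(\eps))\,G_T(p)-\cO\left(p\left(\frac{1}{\eps^2}+\frac{\lambda\ln^4\lambda}{\eps}\right)\right), \quad \forall p\in[1,h].
\]

The searcher entered the proof only through \eqref{eq:search}. If it posts instead $2^{\lfloor\log_2h\rfloor+1-r}$ with probability $\frac1{r(r+1)}$, the count in \eqref{eq:search} is $\cO(\ln^2(2h/p))$ and the additive loss is $\cO(h/\eps^2)$. So, the $\ln\ln h$ in the posted-price bound of \citet{BlumH05} can be removed as well.

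\subsection{Lower Bounds}
Fix a seller that satisfies \eqref{eq:goal}. Except for the term $\log^*h$, we will use \eqref{eq:goal} only for the best price.

\paragraph{The terms in $\eps$.}
Draw the values independently and uniformly from $\{1,2\}$. Any seller earns at most $T$ in expectation, while the best price earns at least $T+\sqrt{T/8}$ by Khintchine's inequality. So, $2A\geq\sqrt{T/32}-\eps T$, and $T=\lfloor1/(128\eps^2)\rfloor$ gives $A=\Omega(1/\eps)$.

With posted prices, \citet{KleinbergL03} proved that every seller has expected regret $\Omega(T^{2/3})$ with respect to the best price on some sequence of $T$ values. Their values lie in $[1/2,1]$, which we rescale to $[1,2]$. Hence, $2\eps T+2A=\Omega(T^{2/3})$, and taking $T$ to be a small multiple of $\eps^{-3}$ gives $A=\Omega(1/\eps^2)$.

\paragraph{The term $\log^*h$.}
Set $L_T=8$ and $L_t=8\cdot2^{L_{t+1}+\dots+L_T}$. These numbers grow as a tower, so we can have $L_1+\dots+L_T\leq\ell_0:=\lfloor\log_2h\rfloor$ with $T\geq\log^*h-\cO(1)$. We build the values $v_t=2^{\ell_t}$ one at a time. The first $t-1$ values determine the law of $P_t$, and
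\[
\sum_{\ell\in\mathbb{Z}}2^{-\ell}\,\E\left[P_t\indicator_{\{P_t\leq2^\ell\}}\right]\leq2.
\]
Thus, there is $\ell_t\in\{\ell_{t-1}-L_t,\dots,\ell_{t-1}-1\}$ for which the expected revenue of the round is at most $2v_t/L_t$. The price $p=v_T\geq1$ sells to every buyer, and $v_t\leq pL_t/8$. So, $G_T(p)=Tp$ while $\E[\Rev_T]\leq Tp/4$, which forces $A\geq T/4$. This completes \eqref{eq:res1} and \eqref{eq:res2}.

\paragraph{The term $\lambda/(\eps\ln\lambda)$.}
The idea is that the seller can explore only an $\cO(\eps)$ fraction of the time, and has to divide it among about $\lambda/\ln\lambda$ sizes of jumps. We may assume that $\lambda$ is large, $1/\eps\leq\lambda$, and $A\leq\lambda^2$, since otherwise the claim is trivial or follows from $A=\Omega(1/\eps^2)$. Let $I=\lfloor\lambda/(10\ln\lambda)\rfloor$ and $\delta=\eps/I$. Choose an even integer $\rho$ such that $K=\delta\rho/2$ is in $[8(A+1),9(A+1)]$, and set
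\[
n=\lceil(A+1)/\eps\rceil,\qquad L=\rho^{I+1},\qquad B=nL.
\]
Then $\rho\leq\lambda^5$ and $L\leq\lambda^5\exp(\lambda/2)$, so $B^{2L}\leq h$ and all the values below are admissible.

Consider a random sequence of $L$ stages, where the stage $a$ has $n$ buyers of value $B^a$. Independently, each stage has type $i\in\{1,\dots,I\}$ with probability $\delta\rho^{-i}$, and no type otherwise. In a stage of type $i$, one buyer in a uniformly random position has value $B^{a+\rho^i}$ instead. For any integer $c$,
\begin{equation}
\label{eq:clean}
\Pr\{\text{some stage $a<c$ contains a value at least } B^c\}\leq\sum_{i=1}^I\rho^i\cdot\delta\rho^{-i}=\eps.
\end{equation}

Suppose that the stage $a$ has no type and that all the earlier values are at most $B^{a-1}$. The earlier stages bring at most $B^a$, and $B^a$ is the best price at the end of the stage. By \eqref{eq:goal}, the seller posts above $B^a$ in at most $\eps n+A+1\leq3\eps n$ rounds of this stage, in expectation. Let $y_{a,i}$ be the probability that a uniformly random buyer of the stage $a$ is offered a price in $(B^{a+\rho^i},B^{a+\rho^{i+1}}]$, given that the stage has no type. By \eqref{eq:clean}, $\sum_iy_{a,i}\leq4\eps$ for every $a$. By averaging, there are a type $i$ and a window of stages $\{a_0+1,\dots,a_0+\rho^{i+1}/2\}$ on which the mean of $y_{a,i}$ is at most $4\eps/I$.

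Now stop the sequence at the end of this window. In each stage of type $i$ of the window, raise the value of the special buyer to $p=B^{a_0+\rho^{i+1}}$. Run the seller on the original and on the modified sequence with the same random bits. The two runs can differ only if, in the original run, one of these buyers is offered a price above his old value and at most $p$. The price offered to him does not depend on his value. Therefore,
\begin{equation}
\label{eq:differ}
\Pr\{\text{the runs differ}\}\leq\sum_{a\text{ in the window}}\delta\rho^{-i}y_{a,i}\leq\frac{4K\eps}{I}.
\end{equation}

The number $Z$ of raised buyers is binomial with mean $K\geq8$. By Chebyshev's inequality and \eqref{eq:clean}, with probability at least $1/2-\eps\geq1/4$ we have both that $Z\geq K/2\geq4(A+1)$ and that all the original values are at most $p/B$. Fix such a sequence. In its modified version, $p$ is the best price and earns $Zp$, while the seller earns at most $p+Zp\,\indicator_{\{\text{the runs differ}\}}$. By \eqref{eq:goal}, the runs differ with conditional probability at least $1-\eps-(A+1)/Z\geq1/2$. So, the left-hand side of \eqref{eq:differ} is at least $1/8$, and
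\[
9(A+1)\geq K\geq\frac{I}{32\eps}=\Omega\left(\frac{\lambda}{\eps\ln\lambda}\right).
\]
This completes \eqref{eq:res3}.

\section{History Bits}
The problem goes back to \citet{BarYossefHW02}, and \citet{BlumKRW04} brought in experts and bandits, with an additive $\cO(h\ln\ln h)$ for auctions. \citet{BlumH05} removed that first $\ln\ln h$ by crediting each price with imaginary revenue. The term came back when \citet{BubeckDHN17} replaced $h$ by $p$. Imaginary data are also what defines the shifted potentials of \citet{OrabonaP16}, and \citet{Orabona26} explained those as a change of prior. The upper bounds above start from that explanation.

Several other ingredients are borrowed. Combining two strategies at almost no cost with respect to one of them is due to \citet{EvenDarKMW08} and \citet{KapralovP11}. The truncated coins follow \citet{OrabonaP16} and \citet{CutkoskyO18}. The tree inside an octave uses the idea of \citet{HanZFOW20} that chaining is cheap when one child is never much worse than the others. The bandit potential is that of INF~\citep{AudibertB10}, with one scale per arm as in \citet{BubeckDHN17}, and doubling on the rewards appears in \citet{AuerCFS02}.

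The blind steps are in the spirit of the blind search of \citet{DietzfelbingerRWW08}, and the guided steps use dyadic windows like those of \citet{DanielyGS15}. \citet{OkoroaforGKG23} also query an arbitrary sequence with one threshold per item, to estimate its distribution function up to an additive error. The searcher of Section~\ref{sec:search} needs a different guarantee, because the rich buyers can be an arbitrarily small fraction of the sequence.

\end{document}
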